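\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\rg}{rg}

\begin{document}

\title{Optimal Fairness Regret at an Additive Cost for Cooperative Bandit Learning on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge servers that share the sensors of an Internet of Things (IoT) system should collect much data and collect it in equal amounts. Chen, Cai, Zhang and Yu modeled this task as a multiplayer bandit with $M$ networked servers and $N$ sensors. They bounded both the reward regret and the fairness regret by $O(\log T)$, with constants that depend on the smallest gap and on the network. We show that the optimal worst-case fairness regret is $M/2$, up to an additive $1/(2M)$. For any $\varepsilon\in(0,1]$, our algorithm DC-BR keeps the expected maximum of the fairness regret over all time at most $(1/2+\varepsilon)M$, on every instance and every connected network. It also matches the reward regret of any given centralized algorithm up to an additive $\tilde O(NM/\varepsilon^3)$. If the fairness bound must hold at all times with probability one, we prove that the optimal order becomes $M^{3/2}$.
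\end{abstract}

\section{Introduction}

In an intelligent IoT system, edge servers draw data from sensors over channels of unknown quality and exchange messages with neighboring servers. A server can read one sensor per time slot, and a sensor chosen by several servers delivers nothing. The servers must therefore find the best sensors, spread out over them, and take turns so that none of them falls behind.

Chen et al.~\cite{chen} cast this problem as a multiplayer multi-armed bandit (MMAB) with $M$ servers and $N>M$ sensors. Their main theorem states that the algorithm DC-ULCB selects each sensor incorrectly at most
\begin{equation}\label{eq:old}
Z=\frac{8\ln MT}{\Delta_{\min}^2}+M\epsilon_g+\frac{2\pi^2}{3M^3}+1
\end{equation}
times in expectation over $T$ slots. Here $\Delta_{\min}$ is the smallest nonzero gap between two means, and $\epsilon_g$ is a spectral index of the network. They deduce reward regret $(N+M^2)Z$ and fairness regret $NZ$.

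Logarithmic reward regret is unavoidable, but logarithmic fairness regret is not. Servers that agree on $M$ sensors and rotate through them for $M$ slots end with equal shares, which gives fairness regret $O(M^2)$. The difficulty is the imbalance \emph{inside} a rotation. Rotating in order of quality, as DC-ULCB does, can produce fairness regret $M^2/8$ even with known means. Moreover, we show that no method that ignores the observations in sharing out the sensors can beat order $M^{3/2}$. An optimal schedule has to use estimated means, and it has to withstand their errors forever.

We make three contributions. (i) We design DC-BR (distributed cooperative balanced rotation), for which the expected maximum of the fairness regret over all time is at most $(1/2+\varepsilon)M$. Its core is a sharp cyclic ordering lemma and a version of that lemma that tolerates noise. (ii) We prove that DC-BR inherits the reward regret of any centralized algorithm, up to a term independent of the horizon, the gaps and the network. Optimal fairness is thus compatible with the optimal coefficient of $\ln T$. (iii) We prove that the constant $1/2$ cannot be improved, and that the best bound holding with probability one is $\Theta(M^{3/2})$.

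Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} states the model. Sec.~\ref{sec:alg} presents DC-BR and all results, Sec.~\ref{sec:example} gives examples, and Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

For a centralized learner with multiple plays, \cite{anantharam} determines the optimal coefficient of $\ln T$, and \cite{komiyama} attains it by Thompson sampling for Bernoulli rewards. The gap-free rate $O(\sqrt{MNT})$ is obtained in~\cite{audibert}.

In distributed MMAB, rotation is a standard way to share the best arms~\cite{liu,gai,selfish}. SIC-MMAB~\cite{sic} approaches the centralized regret by signaling through collisions. The algorithms of~\cite{wang} attain the centralized coefficient by letting a leader do all the exploration. SynCD~\cite{zhou} spreads the exploration, so that each player has expected regret $O(M^{-1}\sum_{i>M}\log T/(\mu_M-\mu_i))$. These results concern total regret or each player's expected share. The fairness regret of~\cite{chen}, the closest work to ours, measures the imbalance along the realized sequence of selections. We know of no earlier determination of its optimal order.

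Fairness after every round is also studied without learning. For known values, the folklore rule that gives better items to poorer players keeps all totals within one item of each other. It does not equalize how often the players receive each item, so estimation errors can accumulate under it. Latin squares do equalize these counts. \cite{adams} studies Latin squares that are balanced after every day with respect to a known ranking, and shows that its strong balance conditions cannot be met for many players. Our Latin squares are built from numerical estimates.

We borrow several tools. Running a simulated learner on stored observations follows~\cite{joulani}. Lemma~\ref{lem:track} adapts Kuszmaul's analysis of the multiprocessor cup game~\cite{kuszmaul} to signed fill levels. The first bound in Lemma~\ref{lem:merge} is a form of the one-dimensional Steinitz lemma~\cite{barany}; the second is, to our knowledge, new. Halving by random pairing is standard in discrepancy theory~\cite{matousek}. The upper bound in Theorem~\ref{thm:sure} uses a theorem of Spencer~\cite{spencer} and Chobanyan's rearrangement argument (see~\cite{barany}).

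\section{Model Description}\label{sec:model}

We use the model of~\cite{chen}. There are $M\ge2$ servers on a connected undirected graph $G$, and $N>M$ sensors. In slot $t$, server $k$ selects a sensor $i=i^k(t)$ and observes its data rate $a_i^k(t)\in[0,1]$, even if it collides. Let $\eta^k(t)=1$ if no other server selects that sensor, and $\eta^k(t)=0$ otherwise. The reward is $a_i^k(t)\eta^k(t)$.

The variables $a_i^k(t)$ are independent, with a law that depends only on $i$ and has mean $\mu_i$.\footnote{If only the means agree across servers, replace each observation $a$ by a Bernoulli variable with mean $a$.} For the analysis we write $\mu_1\ge\dots\ge\mu_N$. Ties are allowed, and the ordering is unknown to the servers. Neighbors exchange real-valued messages at the end of every slot. The servers know $N$, but not $M$ or $G$.

Let $Y_T^k=\sum_{t\le T}\mu_{i^k(t)}\eta^k(t)$. The \emph{imbalance} of server $k$ is $D_T^k=Y_T^k-\frac1M\sum_lY_T^l$. The \emph{reward regret} and \emph{fairness regret} are the random variables
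\[
\RR_T=T\sum_{i=1}^M\mu_i-\sum_{k=1}^MY_T^k,\qquad
\FR_T=\sum_{k=1}^M|D_T^k|.
\]
Let $n_i(T)$ be the total number of selections of sensor $i$. All these quantities are counted from the first slot, so they include initialization.

A \emph{centralized algorithm} $\cA$ selects $M$ distinct sensors per round and observes their data rates. We write $n_i^{\cA}(T)$ and $\RR_T^{\cA}$ for its counts and regret. If $\cA$ needs a horizon, we extend it arbitrarily beyond that horizon. An algorithm is \emph{no-regret} if $\Ex[\RR_T]=o(T)$ on every Bernoulli instance.

\section{Algorithm Design}\label{sec:alg}

DC-BR takes a centralized algorithm $\cA$ and a tolerance $\varepsilon\in(0,1]$. After initialization it runs in \emph{blocks} of $M$ slots. For each block, a leader chooses $M$ sensors and a cyclic order on them. The choice of sensors controls the reward regret, and the order controls the fairness regret.

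\subsection{Initialization Scheme}

Let $L$ be the least positive integer such that
\begin{equation}\label{eq:L}
11\,\bigl(2\ln(2NL)+1\bigr)\le\varepsilon L^{1/3}.
\end{equation}
Then $L=O(\varepsilon^{-3}\ln^3(N/\varepsilon))$ and $L\ge\max\{11^3,\,7+2\ln N\}$.

In a \emph{sweep}, all servers together select each of the $N$ sensors in turn. They collide in every slot, so they gather observations without creating imbalance. Initialization consists of $L+6$ sweeps, or $T_0=(L+6)N$ slots.

In the first sweep, each server draws a uniform identifier from $[0,1]$, and all identifiers are flooded through $G$. Their order defines ranks $1,\dots,M$, by which we index the servers from now on. Server $1$ is the leader. Every other server takes as its parent a neighbor from which the leader's identifier first arrived. Observations from the first sweep and the last two sweeps are discarded. All other observations, including those made in the blocks, are \emph{retained} and passed toward the leader at one hop per slot.

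\begin{theorem}\label{thm:init}
With probability one, every server knows $M$ and a distinct rank after $N$ slots. We have $\FR_T=0$ and $\RR_T\le MT_0$ for $T\le T_0$. At the time $M$ slots before block $b\ge1$ starts, the leader holds all retained observations from the initialization and from blocks $1,\dots,b-3$. A message it sends at that time reaches all servers before block $b$ starts.
\end{theorem}

\subsection{Tracking a Centralized Algorithm}

List the retained observations of sensor $i$ by slot and then by rank, as $X_{i,1},X_{i,2},\dots$. The leader simulates $M$ rounds of $\cA$ per block, and answers the $r$-th simulated selection of $i$ with $X_{i,r}$.

Let $S_b$ be the set of sensors used in block $b$. Let $y_i(b)$ count the blocks up to $b$ that use $i$, with $y_i(b)=0$ for $b\le0$. The leader takes $S_b$ to be the $M$ sensors with the largest values of
\begin{equation}\label{eq:deficit}
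n_i^{\cA}(bM)/M-y_i(b-1).
\end{equation}

\begin{lemma}\label{lem:track}
For all $i$ and $b$, we have $|n_i^{\cA}(bM)/M-y_i(b)|\le2\ln N$.
\end{lemma}

\subsection{Balanced Cyclic Orders}

Let $S$ be a set of size $m$ and let $f\in\mathbb R^S$. Write $f(I)=\sum_{i\in I}f_i$, $\bar f=f(S)/m$ and $\rg(f)=\max f-\min f$. A \emph{cyclic order} is a bijection $\sigma:\mathbb Z_m\to S$, and a \emph{run} is a set of cyclically consecutive elements. The partial sums $F(j)=\sum_{r=1}^j(f_{\sigma(r)}-\bar f)$ have period $m$. Define
\begin{align*}
\osc_\sigma(f)&=\max F-\min F=\max_{\text{runs }I}\bigl|f(I)-|I|\bar f\bigr|,\\
\dev_\sigma(f)&=\frac2m\min_{c\in\mathbb R}\sum_{j=1}^m|F(j)-c|.
\end{align*}
Both are seminorms that vanish on constants, and $\dev_\sigma\le\osc_\sigma$.

Suppose that a block starts with zero imbalances, and server $k$ selects $\sigma(k+s)$ in its $s$-th slot. Take $f$ to be $\mu$ restricted to $S_b$. There are no collisions, and after $s$ slots the imbalance of server $k$ is $F(k+s)-F(k)$. Hence the block ends with zero imbalances, and throughout it
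\begin{equation}\label{eq:rot}
\max_k|D_T^k|\le\osc_\sigma(\mu),\qquad \FR_T\le M\dev_\sigma(\mu).
\end{equation}

\begin{lemma}\label{lem:merge}
For every $v\in\mathbb R^S$, one can find in polynomial time a cyclic order $\sigma$ with
\[
\osc_\sigma(v)\le\rg(v),\qquad\dev_\sigma(v)\le\rg(v)/2 .
\]
It can be chosen to induce any prescribed cyclic orders on $P=\{i:v_i\ge\bar v\}$ and $Q=S\setminus P$.
\end{lemma}

The leader only has an estimate $v=\mu+\xi$. An order computed from $v$ is correlated with the error $\xi$, so a run could collect on the order of $M$ errors of one sign. The next lemma reduces this factor to about $\sqrt M$ and keeps the sharp constants. This is why polylogarithmically many sweeps suffice.

\begin{lemma}\label{lem:robust}
Let $|S|=M$, $h=\lceil\log_2M\rceil$, $v\in[0,1]^S$ and $\alpha>0$. One can sample in polynomial time a cyclic order $\sigma=\mathrm{ORDER}(v,\alpha)$ that always satisfies
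\[
\osc_\sigma(v)\le\rg(v)+\alpha,\qquad\dev_\sigma(v)\le\rg(v)/2+\alpha .
\]
For each fixed $\xi\in\mathbb R^S$ and $x>0$, with probability at least $1-4Me^{-x}$,
\[
\osc_\sigma(\xi)\le3\rg(\xi)\sqrt M\,\bigl(h/\sqrt\alpha+\sqrt x\bigr).
\]
\end{lemma}

\subsection{DC-BR Algorithm}

Algorithm~\ref{alg:main} combines these parts. Appendix~\ref{app:main} checks that the leader always holds the observations it needs. Each link carries $O(M)$ numbers per slot, compared with $O(N)$ for DC-ULCB.

\begin{algorithm}[t]
\caption{DC-BR at server $k$, with inputs $N$, $\varepsilon$, $\cA$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Run the initialization scheme in slots $1,\dots,T_0$.
\FOR{$b=1,2,\dots$}
\IF{$k=1$ (executed $M$ slots before block $b$)}
\STATE Simulate $\cA$ up to round $bM$.
\STATE Choose $S_b$ by \eqref{eq:deficit} and compute $y_i(b)$ for all $i$.
\STATE $\ell_b\leftarrow L+\min_{i\in S_b}y_i(b)$.
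\STATE $v_i\leftarrow$ mean of $X_{i,1},\dots,X_{i,M\ell_b}$ for $i\in S_b$.
\STATE Draw $\sigma_b\leftarrow\mathrm{ORDER}(v,h\ell_b^{-1/3})$ with fresh randomness and broadcast it.
\ENDIF
\STATE In slot $s=1,\dots,M$ of block $b$, select $\sigma_b(k+s)$ and forward observations and orders.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

Let $R_b=\max_{i\in S_b}\mu_i-\min_{i\in S_b}\mu_i\le1$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\cA$, every $\varepsilon\in(0,1]$, every connected $G$ and every instance, DC-BR has these properties.

(a) For all $i$ and $T$,
\begin{align*}
\Ex[n_i(T)]&\le\Ex[n_i^{\cA}(T)]+2ML,\\
\Ex[\RR_T]&\le\Ex[\RR_T^{\cA}]+2NML .
\end{align*}

(b) $\FR_T=0$ during initialization and at the end of every block. For every slot $T$ of block $b$,
\[
\FR_T\le M(R_b/2+\gamma_b),\qquad\max_k|D_T^k|\le R_b+\gamma_b .
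\]
The random variables $\gamma_b\ge0$ tend to $0$ almost surely. They satisfy $\Ex[\sup_b\gamma_b]\le\varepsilon$ and $\Pr\{\sup_b\gamma_b>\varepsilon\ln(e/\delta)\}\le\delta$ for all $\delta\in(0,1)$.
\end{theorem}

In particular,
\begin{gather}
\Ex\Bigl[\sup_T\FR_T\Bigr]\le\Bigl(\frac12+\varepsilon\Bigr)M,\label{eq:sup}\\
\limsup_{T\to\infty}\FR_T\le\frac M2\quad\text{almost surely},\label{eq:limsup}\\
\Ex\Bigl[\sup_T\max_k|D_T^k|\Bigr]\le1+\varepsilon.\label{eq:each}
\end{gather}
The earlier bound $NZ$ is thus replaced by one that does not involve $T$, $N$, $\Delta_{\min}$ or $\epsilon_g$ and holds for all slots at once. These guarantees accompany each of the following reward bounds. Put $\Delta_i=\mu_M-\mu_i$, and let $\mathrm{kl}$ be the Bernoulli relative entropy.

\begin{corollary}\label{cor:reward}
For each statement below, there is a choice of $\cA$ for which DC-BR satisfies it. In (a) and (c), $\cA$ is given $T$.

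(a) $\Ex[n_i(T)]\le4\ln(MT)/\Delta_i^2+2ML+2$ whenever $\Delta_i>0$.

(b) For Bernoulli rates with distinct means in $(0,1)$,
\[
\limsup_{T\to\infty}\frac{\Ex[\RR_T]}{\ln T}\le\sum_{i>M}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_M)} .
\]

(c) $\Ex[\RR_T]=O(\sqrt{MNT}+NML)$ on every instance.
\end{corollary}

Part (a) is the counterpart of~\eqref{eq:old} for suboptimal sensors. It replaces $\Delta_{\min}$ by the sensor's own gap, and $\epsilon_g$ by a polylogarithmic factor for fixed $\varepsilon$. Part (b) meets the centralized lower bound of~\cite{anantharam}.

The next theorem shows that \eqref{eq:sup}--\eqref{eq:each} are sharp. It applies even to centrally controlled servers.

\begin{theorem}\label{thm:lower}
Let $\Phi_M=2\lfloor M^2/4\rfloor/M$. This equals $M/2$ for even $M$ and $M/2-1/(2M)$ for odd $M$.

(a) On $\mu^\circ=(1,0,\dots,0)$, every sequence of selections with $\RR_T\le T-M/2$ has $\max_{t\le T}\FR_t\ge\Phi_M$ and $\max_{t\le T,k}|D_t^k|\ge1-1/M$.

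(b) Every no-regret algorithm has $\limsup_T\FR_T\ge\Phi_M$ almost surely on $\mu^\circ$. The supremum of its $\Ex[\sup_T\FR_T]$ over Bernoulli instances with distinct means in $(0,1)$ is also at least $\Phi_M$.

(c) On any instance, if sensors $1,\dots,M$ are all used in slot $t$, then $\max_k|D^k_s|\ge(\mu_1-\mu_M)/4$ for $s=t-1$ or $s=t$.
\end{theorem}

By (c), in blocks that use the best sensors, our limiting bound on each server's imbalance is within a factor $4$ of optimal on every instance. Finally, a bound of order $M$ cannot hold at all times with probability one.

\begin{theorem}\label{thm:sure}
If a no-regret algorithm satisfies $\sup_T\FR_T\le\Phi$ almost surely on every Bernoulli instance, then $\Phi\ge M^{3/2}/23$. Conversely, a variant of DC-BR satisfies Theorem~\ref{thm:main}(a) and $\sup_T\FR_T\le KM^{3/2}$ almost surely on every instance, where $K$ is an absolute constant.
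\end{theorem}

\section{Numerical Examples}\label{sec:example}

Two exact calculations with known means show the effect of the order. The experiments of~\cite{chen} use $M=10$, and the ten best means are $31/41,\dots,40/41$. In units of $1/82$, their centered values are $\pm1,\pm3,\pm5,\pm7,\pm9$. Rotation in order of quality reaches fairness regret $130$ after five slots. The order $(9,-9,7,-7,\dots,1,-1)$ never exceeds $50$ by~\eqref{eq:rot}, and any assignment of these sensors already gives $50$ after one slot.

The difference grows with $M$. Let $M$ be divisible by $4$, and let half of the sensors in a block have mean $1$ and half mean $0$. After $M/2$ slots in order of quality, the imbalances form a triangle wave of amplitude $M/4$, so the fairness regret is $M^2/8$. The alternating order never exceeds $M/2$. For $M=100$ these values are $1250$ and $50$.

\section{Conclusion}\label{sec:concl}

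We determined the optimal fairness regret of networked multiplayer bandits, including its leading constant. DC-BR attains it while matching any centralized learner up to an additive term, and requiring the bound with probability one raises its order from $M$ to $M^{3/2}$. The method uses a leader, and it relies on the model's assumption that colliding servers still observe data rates. The constant $L$ is large, and we do not claim that the additive term $2NML$ is optimal.

\appendices

\section{Proof of Theorem~\ref{thm:init}}

\begin{proof}
The identifiers are almost surely distinct, and $G$ has diameter at most $M-1<N$. So after the first sweep every server knows all identifiers. The parents form a shortest-path tree, and messages to or from the leader take at most $M-1$ slots.

The leader plans block $b$ at a time $M$ slots before that block starts. This is $M$ slots after block $b-3$ ends, if that block exists. It is also at least $2N-M>M$ slots after the last retained observation of the initialization. The claims about messages follow. Finally, $Y_T^k=0$ for all $k$ and all $T\le T_0$, which gives the regret bounds.
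\end{proof}

\section{Proof of Lemma~\ref{lem:track}}

\begin{proof}
Let $d_i(b)=n_i^{\cA}(bM)/M-y_i(b)$, so $d(0)=0$. Step $b$ adds a vector $u\in[0,1]^N$ with sum $M$, and then subtracts $1$ from the $M$ largest entries, which form $S_b$. The process $-d$ has the same form, with $1-u$ and $N-M$ in place of $u$ and $M$. It therefore suffices to prove $d_i(b)\le2\ln N$ for every $1\le M<N$. The entries of $d(b)$ sum to zero, and
\begin{equation}\label{eq:sel}
d_j(b)\ge d_i(b)-1\qquad(j\in S_b,\ i\notin S_b).
\end{equation}

Fix a finite number of steps. Let $V_k$ be the maximum over these steps of the sum of the $k$ largest entries, so $V_0=V_N=0$. We may assume that $d$ is not identically zero. Then $V_k>0$ for $0<k<N$.

For such a $k$, take the first step $b$ that attains $V_k$. Let $d_{(1)}\ge\dots\ge d_{(N)}$ be the entries at that step, and let $J$ index the $k$ largest. The sum over $J$ strictly increased at step $b$. Sums over subsets or supersets of $S_b$ cannot increase, so $J\not\subseteq S_b$ and $S_b\not\subseteq J$.

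\emph{Case $M\le k<N$.} Define $g_k=(V_k-V_{M-1})/(k-M+1)$, also for $k=N$. Then $d_{(M)}\ge g_k$. Since $|J\cap S_b|<M$, one of the $M$ largest entries in $J$ lies outside $S_b$. By~\eqref{eq:sel}, any $j\in S_b\setminus J$ has $d_j(b)\ge g_k-1$. Thus $V_{k+1}\ge V_k+g_k-1$, which means
\[
g_k\le g_{k+1}+1/(k-M+2).
\]
Since $g_N\le0$, we get $V_M-V_{M-1}=g_M\le\ln(N-M+1)$. This finishes the proof when $M=1$.

\emph{Case $1\le k<M$.} Any $i\in J\setminus S_b$ has $d_i(b)\ge d_{(k)}\ge V_k-V_{k-1}$. Adding $M-k$ elements of $S_b\setminus J$ to $J$ and using~\eqref{eq:sel} gives
\[
V_k-V_{k-1}\le q_k+1,\quad\text{where }q_k=\frac{V_M-V_k}{M-k}.
\]
Hence $q_{k-1}\le q_k+1/(M-k+1)$. Since $q_{M-1}=g_M$, we have $q_1\le g_M+\ln(M-1)$. Therefore
\[
V_1\le q_1+1\le1+\ln\bigl((M-1)(N-M+1)\bigr),
\]
and the right side is at most $1+\ln(N^2/4)\le2\ln N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:merge}}

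\begin{proof}
For constant $v$ any order works. Otherwise put $a_i=v_i-\bar v$ for $i\in P$, $b_j=\bar v-v_j$ for $j\in Q$, and $W=\sum_ia_i=\sum_jb_j>0$. Note that $a_i+b_j\le\rg(v)$.

Tile a circle of circumference $W$ by arcs of lengths $a_i$, in the prescribed order of $P$. Tile it a second time by arcs of lengths $b_j$, in the prescribed order of $Q$, and rotate this tiling by $\theta$. Place each element at the midpoint of its arc, and let $\sigma$ be the order around the circle. Elements of $P$ at the same point keep their prescribed order. We exclude the at most $|P||Q|$ values of $\theta$ at which an element of $P$ meets one of $Q$.

Lift the circle to the real line and move along it. Let $A$ be the right endpoint of the last $P$-arc whose midpoint has been passed, and define $B$ likewise for $Q$. Passing $i\in P$ raises $A$ by $a_i$, and passing $j\in Q$ raises $B$ by $b_j$. So the values $s_l$ of $A-B$ just after the elements $l\in S$ are the partial sums $F$ of $v$, up to a common additive constant.

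Suppose $i\in P$ lies at a point $y$ in the arc of $j\in Q$. Then $A=y+a_i/2$, and $B$ is the endpoint of the arc of $j$ nearest to $y$. So $s_i=a_i/2-u$, where $u=B-y\in[-b_j/2,b_j/2]$. Similarly, if $j\in Q$ lies in the arc of $i\in P$, then $s_j=u'-b_j/2$ with $u'\in[-a_i/2,a_i/2]$. In both cases the absolute value is at most $\rg(v)/2$. This proves the bound on $\osc_\sigma(v)$ for every $\theta$.

Now let $\theta$ be uniform. For fixed $i$, the pair $(j,u)$ has density $1/W$ on its range. The same holds for $(i,u')$ when $j$ is fixed. Hence
\begin{align*}
\Ex|s_i|&=\frac1W\sum_{j\in Q}\int_{(a_i-b_j)/2}^{(a_i+b_j)/2}|z|\,dz,\\
\Ex|s_j|&=\frac1W\sum_{i\in P}\int_{-(a_i+b_j)/2}^{(a_i-b_j)/2}|z|\,dz .
\end{align*}
For each pair $(i,j)$, the two intervals join into an interval symmetric about zero. Therefore
\begin{align*}
\Ex\sum_{l\in S}|s_l|&=\frac1{4W}\sum_{i,j}(a_i+b_j)^2\\
&\le\frac{\rg(v)}{4W}\sum_{i,j}(a_i+b_j)=\frac{\rg(v)\,|S|}4 .
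\end{align*}
So some $\theta$ gives $\dev_\sigma(v)\le\rg(v)/2$. The order changes only at the excluded values of $\theta$, so at most $|P||Q|$ orders need to be tested.
\end{proof}

\section{Proof of Lemma~\ref{lem:robust}}

We first build an order that tolerates noise but loses a logarithmic factor for $v$.

\begin{lemma}\label{lem:halve}
Let $|U|=m\ge1$, $h'=\lceil\log_2m\rceil$ and $v\in\mathbb R^U$. One can sample in polynomial time a cyclic order $\pi$ of $U$ that always has $\osc_\pi(v)\le2h'\rg(v)$. For each fixed $\xi\in\mathbb R^U$ and $x>0$, it has $\osc_\pi(\xi)\le2\rg(\xi)\sqrt{mx}$ with probability at least $1-4me^{-x}$.
\end{lemma}

\begin{proof}
Put $U$ at the root of a binary tree of depth $h'$. At each internal node, sort its elements by $v$ and pair consecutive ones. A fair coin for each pair sends one member to each child. A further coin places the unpaired element, if there is one. A node at depth $d$ holds at most $2^{h'-d}$ elements, so reading the leaves from left to right gives an order $\pi$.

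Let $f$ have zero sum on $U$. For a node $\nu$, let $f(\nu)$ be the sum over its elements, and let $\Lambda_\nu=f(\text{left child})-f(\text{right child})$. For a fraction $y$ marking a boundary between leaves of $\nu$, let $E_\nu(y)$ be the sum of $f$ to the left of that boundary, minus $yf(\nu)$. Then $E_\nu(0)=E_\nu(1)=0$, and
\[
E_\nu(y)=\begin{cases}E_{\rm left}(2y)+y\Lambda_\nu,&y\le1/2,\\
E_{\rm right}(2y-1)+(1-y)\Lambda_\nu,&y>1/2.\end{cases}
\]
So the partial sum of $f$ at a fixed leaf boundary is $\sum_{d<h'}c_d\Lambda_{\nu_d}$. Here $\nu_d$ is a fixed node at depth $d$, and $c_d\in[0,1/2]$ is a fixed coefficient. Every partial sum of $\pi$ arises at some leaf boundary.

Take $f=v-\bar v$. At any node, the gaps within pairs total at most $\rg(v)$, and the unpaired element contributes at most $\rg(v)$. So $|\Lambda_\nu|\le2\rg(v)$, and all partial sums have absolute value at most $h'\rg(v)$.

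Take $f=\xi-\bar\xi$ and $\rho=\rg(\xi)$. Given the coins at smaller depths, $\Lambda_{\nu_d}$ is a sum of at most $2^{h'-d-1}$ independent signs with coefficients of size at most $\rho$. Each partial sum is therefore sub-Gaussian with variance proxy at most $\rho^22^{h'}/4\le\rho^2m/2$. Its absolute value exceeds $\rho\sqrt{mx}$ with probability at most $2e^{-x}$. A union bound over the fewer than $2m$ interior boundaries completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Let $w=v-\bar v$ and $W=\frac12\sum_i|w_i|$. We may assume $\xi(S)=0$. Put $\rho=\rg(\xi)$, so $|\xi_i|\le\rho$.

\emph{Case 1: $W\ge\sqrt{M\alpha}/4$.} Order $P$ and $Q$ separately by Lemma~\ref{lem:halve}, and write $\osc_P$ and $\osc_Q$ for the resulting seminorms. Merge the two orders by Lemma~\ref{lem:merge}. This gives the bounds for $v$.

Let $I$ be a run of $\sigma$, and put $p=|I\cap P|/|P|$ and $q=|I\cap Q|/|Q|$. The sets $I\cap P$ and $I\cap Q$ are runs of the two orders. Hence every $f$ with $f(S)=0$ satisfies
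\begin{equation}\label{eq:split}
|f(I)-(p-q)f(P)|\le\osc_P(f)+\osc_Q(f).
\end{equation}
Take $f=w$. We have $|w(I)|\le1$, and the ranges of $v$ on $P$ and on $Q$ sum to at most $1$. So $|p-q|W\le1+2h\le3h$.

Next, $\xi(P)$ equals $|P||Q|/M$ times the difference of the means of $\xi$ on $P$ and $Q$. So $|\xi(P)|\le M\rho/4$, and
\[
|(p-q)\xi(P)|\le\frac{3hM\rho}{4W}\le3h\rho\sqrt{M/\alpha}.
\]
With probability at least $1-4Me^{-x}$, the right side of~\eqref{eq:split} for $f=\xi$ is at most $2\rho\sqrt x(\sqrt{|P|}+\sqrt{|Q|})\le3\rho\sqrt{Mx}$. On this event the claimed bound holds for every run.

\emph{Case 2: $W<\sqrt{M\alpha}/4$.} Let $U=\{i:|w_i|\le\alpha/(4h)\}$. Then
\[
|S\setminus U|\le8hW/\alpha\le2h\sqrt{M/\alpha}.
\]
If $U$ is empty, apply Lemma~\ref{lem:merge} to $v$. The claim follows from $\osc_\sigma(\xi)\le\rho|S\setminus U|$.

Otherwise, form $v'$ by replacing the values of $v$ on $U$ by their mean, so $\rg(v')\le\rg(v)$. Apply Lemma~\ref{lem:merge} to $v'$. Then refill the positions of $U$ according to an order $\pi$ from Lemma~\ref{lem:halve}, applied to $v$ on $U$. This leaves the partial sums of $v'$ unchanged. The vector $v-v'$ is supported on $U$ and has zero sum, so
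\[
\osc_\sigma(v-v')\le\osc_\pi(v)\le2h\cdot\frac{\alpha}{2h}=\alpha .
\]
The triangle inequality gives the bounds for $v$.

For a run $I$, put $p=|I\cap U|/|U|$. Since $\xi(U)=-\xi(S\setminus U)$,
\[
\xi(I)=\bigl[\xi(I\cap U)-p\,\xi(U)\bigr]+\sum_{i\notin U}(\mathbf 1\{i\in I\}-p)\,\xi_i .
\]
So $\osc_\sigma(\xi)\le\osc_\pi(\xi)+2h\rho\sqrt{M/\alpha}$, and Lemma~\ref{lem:halve} finishes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:reward}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The algorithm is well defined.} We use induction on $b$. By Theorem~\ref{thm:init}, when the leader plans block $b$ it holds the first $M(L+3+y_i(b-3))$ retained observations of sensor $i$. This is at least $M(L+y_i(b))$, which suffices for the estimates. Lemma~\ref{lem:track}, applied to the preceding blocks, gives
\[
n_i^{\cA}(bM)\le M\bigl(y_i(b-1)+2\ln N+1\bigr).
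\]
Since $y_i(b-1)\le y_i(b-3)+2$ and $L\ge2\ln N$, the observations also suffice for the simulation.

Selections depend only on earlier observations and internal randomness. We may therefore draw the sequences $(X_{i,r})_r$ in advance as independent i.i.d.\ sequences~\cite[Sec.~4.6]{lattimore}. The simulated run reads them in order, so it has exactly the law of a centralized run of $\cA$.

\emph{Part (a).} Initialization selects each sensor $M(L+6)$ times and costs at most $NM(L+6)$. This settles $T\le T_0$. Otherwise write $T'=T-T_0=bM+s$ with $0\le s<M$, and let $n_i'$ count the selections of $i$ after initialization. Both $n_i'-My_i(b)$ and $n_i^{\cA}(T')-n_i^{\cA}(bM)$ lie in $[0,s]$. By Lemma~\ref{lem:track},
\[
|n_i'-n_i^{\cA}(T')|\le M(2\ln N+1).
\]
There are no collisions in the blocks, so
\begin{align*}
n_i(T)&\le n_i^{\cA}(T')+M(L+7+2\ln N),\\
\RR_T&\le\RR^{\cA}_{T'}+NM(L+7+2\ln N).
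\end{align*}
Both $n_i^{\cA}$ and $\RR^{\cA}$ are nondecreasing, and $L\ge7+2\ln N$. This proves (a).

\emph{Part (b).} In block $b$, let $\xi^b=v-\mu$ on $S_b$, and put
\[
\gamma_b=\rg(\xi^b)+h\ell_b^{-1/3}+\osc_{\sigma_b}(\xi^b).
\]
We have $\rg(v)\le R_b+\rg(\xi^b)$. Lemma~\ref{lem:robust} and the triangle inequality then give $\osc_{\sigma_b}(\mu)\le R_b+\gamma_b$ and $\dev_{\sigma_b}(\mu)\le R_b/2+\gamma_b$. By Theorem~\ref{thm:init} and~\eqref{eq:rot}, it remains to bound $\gamma_b$.

A block with $\ell_b=\ell$ is the $(\ell-L)$-th block that uses some sensor. So each value $\ell>L$ occurs in at most $N$ blocks, and $\ell_b\to\infty$. Fix $z\ge0$ and set $x_\ell=2\ln(2N\ell)+z$. Note that $x_\ell\ge h\ge1$. For each $\ell>L$ we exclude two events.

The first is that, for some sensor $i$, the mean of $X_{i,1},\dots,X_{i,M\ell}$ differs from $\mu_i$ by more than $\sqrt{x_\ell/(2M\ell)}$. By Hoeffding's inequality, its probability is at most $2Ne^{-x_\ell}$.

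The second is that the last bound of Lemma~\ref{lem:robust} fails, with $\xi=\xi^b$ and $x=x_\ell$, in some block with $\ell_b=\ell$. The quantities $S_b$, $\ell_b$, $v$ and $\xi^b$ are determined before the fresh coins of $\sigma_b$ are drawn. So this event has probability at most
\[
\sum_b\Pr\{\ell_b=\ell\}\,4Me^{-x_\ell}\le4MNe^{-x_\ell}.
\]

The total excluded probability is at most
\[
\sum_{\ell>L}\frac{2N+4MN}{4N^2\ell^2}\,e^{-z}\le e^{-z}.
\]
Outside these events, consider any block and write $\ell=\ell_b$ and $x=x_\ell$. Then $\rg(\xi^b)\le\sqrt{2x/(M\ell)}\le x\ell^{-1/3}$, and
\[
\osc_{\sigma_b}(\xi^b)\le3\sqrt{2x/\ell}\,\bigl(\sqrt h\,\ell^{1/6}+\sqrt x\bigr)\le9x\ell^{-1/3}.
\]
Hence $\gamma_b\le11x\ell^{-1/3}$ in all blocks at once.

Let $H\ge0$ be the least number such that
\[
\gamma_b\le11\bigl(2\ln(2N\ell_b)+H\bigr)\ell_b^{-1/3}\quad\text{for all }b.
\]
We have shown that $\Pr\{H>z\}\le e^{-z}$. So $\Ex[H]\le1$, and $\gamma_b\to0$ almost surely. Put $\lambda=2\ln(2NL)$. Since $\lambda\ge6$, the right side above is decreasing in $\ell_b\ge L$. By~\eqref{eq:L},
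\[
\sup_b\gamma_b\le\varepsilon\,\frac{\lambda+H}{\lambda+1}.
\]
This gives both the expectation bound and the tail bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reward}]
In each case we apply Theorem~\ref{thm:main}(a).

(a) We use the standard UCB argument. Let $\cA$ select the $M$ sensors with the largest index $\hat\mu+\sqrt{\ln(MT)/n}$, where $n$ is the sensor's count and $\hat\mu$ its sample mean. The index is infinite when $n=0$. Fix $i$. Except with probability $(M+1)T(MT)^{-2}\le1/T$, two things hold for all $1\le n\le T$: the index of each $j\le M$ is at least $\mu_j$, and the index of $i$ is at most $\mu_i+2\sqrt{\ln(MT)/n}$. Selecting $i$ leaves out some $j\le M$, which then forces $n\le4\ln(MT)/\Delta_i^2$. So $\Ex[n_i^{\cA}(T)]\le4\ln(MT)/\Delta_i^2+2$.

(b) On these instances, multiple-play Thompson sampling has expected regret at most $\sum_{i>M}\Delta_i\ln T/\mathrm{kl}(\mu_i,\mu_M)+o(\ln T)$~\cite[Theorem~1]{komiyama}.

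(c) The semi-bandit mirror descent algorithm of~\cite{audibert} has expected regret $O(\sqrt{MNT})$ when it selects $M$ of $N$ arms with rewards in $[0,1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(a) On $\mu^\circ$, each $Y_t^k$ is an integer. The total $Y_t=\sum_kY_t^k=t-\RR_t$ grows by $0$ or $1$ per slot. Write $Y_t/M=q+\phi$, with $q$ an integer and $0\le\phi<1$. By convexity, every integer $y$ satisfies
\[
|y-q-\phi|\ge\phi+(1-2\phi)(y-q).
\]
Summing over the servers gives $\FR_t\ge2M\phi(1-\phi)$. This equals $\Phi_M$ when $Y_t\equiv\lfloor M/2\rfloor\pmod M$. If $Y_T\ge M/2$, the total passes through $\lfloor M/2\rfloor$. It also passes through $1$, and at that time one server has imbalance $1-1/M$.

(b) For a no-regret algorithm on $\mu^\circ$, we have $Y_T/T\to1$ in probability. As $Y_T$ is nondecreasing, it tends to infinity almost surely. It thus meets the residue $\lfloor M/2\rfloor$ infinitely often, which proves the first claim.

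For the second, fix $\delta>0$ and choose $T$ with $\Pr\{Y_T\ge M/2\}\ge1-\delta$ on $\mu^\circ$. Take distinct means in $(0,1)$, each within $\zeta$ of the corresponding entry of $\mu^\circ$. The two runs can be coupled to agree up to slot $T$ with probability at least $1-MT\zeta$. When they agree, their values of $\FR_t$ for $t\le T$ differ by at most $2MT\zeta$. Let $\zeta\to0$ and then $\delta\to0$.

(c) In slot $t$, the difference between the imbalances of the servers on sensors $1$ and $M$ changes by $\mu_1-\mu_M$. So one of the four imbalances involved has absolute value at least $(\mu_1-\mu_M)/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sure}}

\begin{proof}
\emph{Lower bound.} Take Bernoulli means $3/4$ on sensors $1,\dots,M$ and $1/4$ on the others. A slot that does not use all of the first $M$ sensors costs at least $1/2$. Since the algorithm is no-regret, some finite history of selections has positive probability and ends with $M$ consecutive slots that each use all of these sensors. This history has positive probability on every Bernoulli instance with means in $(0,1)$, because the laws of finite histories on such instances are mutually absolutely continuous.

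Along this history, let $m_i^k(t)$ count the collision-free selections of $i$ by server $k$. Put $m_i(t)=\sum_km_i^k(t)$ and $C_{ki}(t)=m_i^k(t)-m_i(t)/M$. For any means $\mu'$, the imbalances are $D_t^k=\sum_iC_{ki}(t)\mu_i'$.

Let $\phi_i(t)$ be the distance from $m_i(t)/M$ to the nearest integer. Then $|C_{ki}(t)|\ge\phi_i(t)$ for all $k$. For $i\le M$, the count $m_i(t)$ runs through all residues modulo $M$ in the last $M$ slots. The average of $\phi_i(t)^2$ over these slots is at least the variance of $M$ points spaced $1/M$ apart, which is $(1-M^{-2})/12\ge1/16$. So in one of these slots, $\sum_iC_{ki}(t)^2\ge M/16$ for every $k$.

Let $\mu'_i=1/2+\chi_i/4$, where the $\chi_i$ are independent uniform signs. Khintchine's inequality~\cite{szarek} states that $\Ex|\sum_ic_i\chi_i|\ge\|c\|_2/\sqrt2$. Adding a constant to a symmetric variable cannot reduce its mean absolute value. Hence
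\[
\Ex_\chi\sum_k|D_t^k|\ge M\cdot\frac1{4\sqrt2}\cdot\frac{\sqrt M}4\ge\frac{M^{3/2}}{23}.
\]
Some choice of signs reaches this value, and the history has positive probability on that instance. Thus $\Phi\ge M^{3/2}/23$.

\emph{Upper bound.} Spencer~\cite{spencer} proves the following for an absolute constant $K$. Any sequence of $n$ vectors in $[-1,1]^n$ can be given signs so that all signed partial sums have maximum norm at most $K\sqrt n$.

Let $\omega$ be a primitive $M$-th root of unity. For $\tau\in\mathbb Z_M$, let $u_\tau$ list the real and imaginary parts of $\omega^{j\tau}$ for $j=1,\dots,M-1$. These vectors sum to zero. Choose an ordering $\tau_1,\dots,\tau_M$ of $\mathbb Z_M$ that minimizes
\[
\beta=\max_s\Bigl\|\sum_{r\le s}u_{\tau_r}\Bigr\|_\infty .
\]
Sign this sequence by Spencer's theorem with $n=2M$, padding with zeros. Following Chobanyan, list the positively signed vectors in order, and then the negatively signed ones in reverse order. Up to sign, each new partial sum is half the sum or half the difference of an old partial sum and a signed partial sum. Minimality gives $\beta\le(\beta+K\sqrt{2M})/2$, so $\beta\le K\sqrt{2M}$. Therefore
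\[
\Bigl|\sum_{r\le s}\omega^{j\tau_r}\Bigr|\le2K\sqrt M\qquad(1\le j<M,\ s\le M).
\]

Modify DC-BR so that server $k$ selects $\sigma_b(k+\tau_s)$ in slot $s$ of block $b$. The proof of Theorem~\ref{thm:main}(a) is unchanged, and each block still ends with zero imbalances. Let $w(k)$ be $\mu_{\sigma_b(k)}$ minus the mean of $\mu$ on $S_b$. Then $w$ has zero sum and $\|w\|_2\le\sqrt M/2$. After $s$ slots of the block, $D_T^k=\sum_{r\le s}w(k+\tau_r)$. Parseval's identity gives $\|D_T\|_2\le2K\sqrt M\,\|w\|_2\le KM$. Hence $\FR_T\le\sqrt M\,\|D_T\|_2\le KM^{3/2}$.
\end{proof}

\end{document}
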